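\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Counting to within $O(N^{3/4})$ with Logarithmic Memory\\
in Random Networks under Poisson Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-based counting breaks down when nodes live for only a few protocol
cycles. The standard robust alternative, a duplicate-insensitive sketch,
needs on the order of $\eps^{-2}$ bits for relative error $\eps$. We show
that exponentially fewer bits suffice in a random network with constant mean
degree $\lambda>1$, Poisson joins and exponential lifetimes. Nodes share a
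clock and know a polynomial upper bound on the mean network size $N$. In our
protocol a node reads its neighbours once, when it joins, and writes one
register of $O(\log N)$ bits. After $O(\log N)$ mean lifetimes, a constant
fraction of the nodes hold an estimate of $N$ whose relative error is
$O(N^{-1/4})$ in probability. For any $\eps\gg N^{-1/4}$, relative error
$\eps$ is reached with $2\log_2(1/\eps)+O(\log\log N)$ bits. We prove that
this is optimal, including the factor $2$, among leaderless protocols that
act only at joins and run for logarithmic time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network whose nodes come and go should still be able to tell how large it
is. Krishnamurthy, Ardelius, Aurell, Dam, Stadler and Wuhib \cite{source}
asked how well the tree-based protocol GAP does this in a random network
under Poisson churn. The governing parameter is $r$, the expected number of
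protocol cycles in the life of a node. For small $r$ the tree is of little
use: in their simulation with $r=1$, mean degree $8$ and $100{,}000$ nodes,
the root counts $122$.

At constant $r$, a constant fraction of the network is replaced in every
cycle. This regime is known as linear churn, and we ask how accurately a
network can count itself in it. The established method is to flood a sketch
that tolerates duplication. With polylogarithmic time and memory, this gives
relative error $1/\mathrm{polylog}\,N$. We show that the error can be made
polynomially small, with logarithmic time and memory, even at $r=0$.

\paragraph{The Protocol.}
A joining node attaches to random nodes, so churn supplies uniform samples.
We use them for a capture--recapture experiment. About $M$ nodes are marked,
and joining nodes sample them in two consecutive periods. The samples are
then copied from node to node until they fill a constant fraction of the
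network. Order $N$ nodes each compare one sample from the first period with
one from the second, and the fraction of matches is found by averaging. No
node holds more than one sample, and no quantity has to be conserved. The
marking and sampling contribute relative error $M^{-1/2}$. The roughly $N/M$
observed matches contribute $(M/N)^{1/2}$. The two balance at $M=\sqrt N$.

\paragraph{The Model.}
We use the network of \cite{source}, without its root and with any fixed mean
degree $\lambda>1$. We assume that nodes know the time elapsed since the run
began, and a polynomial upper bound on $N$. A protocol is \emph{join-only} if
each node writes its register once, on arrival. Such a protocol uses no
update cycles and can therefore be run at every $r\ge0$.

\paragraph{The Results.}
Let $\theta$ be the relative size of the giant component.
Theorem~\ref{thm:upper} shows that, $O(\log N)$ mean lifetimes after a cold
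start, about $\theta N$ nodes hold an estimate of $N$. With registers of
$\ell+O(\log\log N)$ bits, where $\ell\to\infty$, its relative error is
$O(2^{-\ell/2}+N^{-1/4})$ in probability. Theorem~\ref{thm:lower} implies
that every join-only protocol with $Q$ register values and running time $T$
has relative error $\Omega((QT)^{-1/2})$. For $\eps\gg N^{-1/4}$ and
logarithmic time, the register size of join-only counting is thus
$2\log_2(1/\eps)\pm O(\log\log N)$ bits. We do not determine whether larger
registers, still of polylogarithmic size, can improve the exponent $1/4$.

\paragraph{Related Work.}
Duplicate-insensitive counting goes back to Flajolet and Martin \cite{FM} and
has been used in networks in many forms \cite{Nath,MS,Baquero,Kennedy}.
Augustine et al.\ \cite{APRU} show that it survives linear churn in expanders
controlled by an adversary, which is a harsher model than ours. A summary of
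this kind solves the distinct elements problem, and so needs
$\Omega(\eps^{-2})$ bits \cite{Woodruff}. We know of no earlier protocol that
reaches polynomially small error in polylogarithmic time and memory under
continuing linear churn, in a network whose links it does not control.

Gossip averaging \cite{KDG,JMB} counts to high precision by spreading one
conserved unit of mass. Under linear churn, a random constant fraction of
that mass is lost in the first few steps. Nyers and Jelasity \cite{NJ}
compare gossip and trees experimentally. For population protocols, Doty and
Graeber \cite{DG} recover the exact size in logarithmic time after the last
change. In our setting there is no last change. Becchetti et al.\
\cite{Becchetti} analyze flooding in a Poisson model close to ours.

Several of our ingredients are known. Capture--recapture is classical, and
Massouli\'e et al.\ \cite{Massoulie} count peers from collisions among samples
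gathered at one node. Rough estimates from geometric random variables are
standard \cite{FM,DE}, as is averaging. Our contribution is a way to measure a
collision rate that no single node can observe, without having to correct for
losses. The lower bound uses Russo's formula \cite{Russo} and a second-order
energy estimate in the spirit of Bakry and \'Emery \cite{BE}. A related
static fact is that a sample from an unknown law on $Q$ points can be enlarged
undetectably by a factor $1+\Theta(Q^{-1/2})$ \cite{AGSV}.

\paragraph{Structure of Paper.}
Sections~\ref{sec:model} and~\ref{sec:proto} define the network and the
protocol. Section~\ref{sec:spread} studies how information spreads through
joins, and Section~\ref{sec:aggr} uses this to bound the error.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:disc}
discusses what remains open. The estimates for one birth--death chain are
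proved in the appendix.

\section{Network Model}
\label{sec:model}

Time is measured in mean lifetimes. Nodes join according to a Poisson process
of rate $N$, and each node fails independently at rate $1$. The number of
nodes at time $0$ is Poisson with mean $N$. A joining node links to each
present node independently with probability
\[
p=\lambda/N,
\]
where $\lambda>1$ is fixed. This is the Erd\H{o}s--R\'enyi form of the model in
\cite{source}. The size of the network at any fixed time is Poisson with mean
$N$. At the precision we attain, estimating $N$ and estimating the current
size are therefore the same task. We put $g(x)=1-e^{-\lambda x}$ and let
$\theta$ be the positive solution of $g(\theta)=\theta$.

A \emph{join-only protocol} with $Q$ states and running time $T$ consists of a
set of $Q$ register values and three rules, none of which depends on $N$.
\begin{itemize}
\item The nodes present at time $0$ draw their registers independently from
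a common law.
\item A node joining at time $t$ sees the multiset $\eta$ of its neighbours'
registers. It draws its own register from a law $\Pi_t(\cdot\mid\eta)$,
measurable in $t$, and never changes it.
\item The result is read by a \emph{probe}, an extra node that joins at time
$T$. As a possibly randomized function of its neighbours' registers, the
probe outputs a number or abstains.
\end{itemize}
Abstention is allowed because the probe is isolated with probability
$e^{-\lambda}$.

Limits are taken as $N\to\infty$, and ``w.h.p.''\ means with probability
tending to $1$. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and
$X=o_P(a)$ if $X/a$ tends to $0$ in probability. The letters $c$ and $C$ denote
positive constants that depend only on $\lambda$ and may change from line to
line. Norms of vectors are Euclidean.

\section{The Protocol}
\label{sec:proto}

The protocol has two integer parameters, a phase length $L$ and a label
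length $\ell$. Its six phases end at the times
\[
t_1=L,\quad t_2=L+1,\quad t_3=L+2,\quad t_4=2L+2,\quad t_5=2L+3,\quad T=3L+3.
\]
A \emph{rank} is a random element $R$ of $\{0,\dots,L\}$ with
$\Pr(R\ge j)=2^{-j}$ for $0\le j\le L$. Every node that is present at time $0$
or joins before $t_2$ draws a rank and a uniform $\ell$-bit \emph{label},
independently of everything else. It also records whether it is \emph{old},
meaning that it arrived before $t_1$.

The first phase produces a guess $i$ of $\log_2N$. The guess determines
\[
M=2^{\min(\ell,\lfloor i/2\rfloor)},\qquad q=M2^{-i}.
\]
A node is \emph{marked} if it has a rank and that rank is at least
$\log_2(1/q)$. A node with a rank is thus marked with probability $q$, whether
or not it knows $i$. Its \emph{tag} consists of the first $\log_2M$ bits of
its label.

\begin{enumerate}
\item \textbf{Guess}, $[0,t_1)$. Each node present at time $0$ draws a
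second, independent rank as its guess. A joining node takes the largest guess
among its neighbours, if there is one.
\item \textbf{Capture}, $[t_1,t_2)$. A joining node acts if it is unmarked,
has an unmarked neighbour holding a guess, and has a marked neighbour. It
picks one marked neighbour uniformly, and stores that neighbour's tag as a
\emph{token of type $A$} in place of its own label.
\item \textbf{Recapture}, $[t_2,t_3)$. The same rule is applied with ``old
marked neighbour'' in place of ``marked neighbour''. The token has type $B$.
\item \textbf{Spread}, $[t_3,t_4)$. A joining node that has neighbours with
tokens copies the token of one of them, chosen uniformly.
\item \textbf{Compare}, $[t_4,t_5)$. A joining node that sees tokens of both
types picks one neighbour of each type uniformly. It stores the \emph{value}
$1$ if the two tags are equal and the value $0$ otherwise.
\item \textbf{Average}, $[t_5,T]$. A joining node that has neighbours with
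values takes the mean of these values. It rounds the mean at random, without
bias, to one of the two adjacent points of the grid
$\{(j/M)^2:0\le j\le M\}$, and stores the result.
\end{enumerate}
Tokens and values are stored with a copy of $i$. A node that sees conflicting
values of $i$ after time $t_1$ stores no token or value. A value $y$
represents the estimate
\begin{equation}
\label{eq:decode}
\widehat N=\frac{M-1}{q\,(My-1)},
\end{equation}
with $\widehat N=1$ if $My\le1$. This formula involves neither $\lambda$ nor
the failure rate. The probe outputs the estimate of a uniformly chosen
neighbour with a value, and abstains if it has none.

A register contains a few flags, at most two integers in $\{0,\dots,L\}$, and
at most one label, token or value. Hence $Q=O(2^\ell L^2)$.

\begin{theorem}
\label{thm:upper}
For every $\lambda>1$ there is a constant $C_0\ge2$ such that the following
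holds. Let $N\to\infty$, $\ell\to\infty$ and $C_0\log N\le L=O(\log N)$. At
time $T$, the number of nodes with a value is $(\theta+o_P(1))N$, and the
estimate of a uniformly chosen one satisfies
\[
\bigl|\widehat N/N-1\bigr|=O_P\bigl(2^{-\ell/2}+N^{-1/4}\bigr).
\]
In particular, for $\ell=L$ the registers have $O(\log N)$ bits and
$\widehat N=N+O_P(N^{3/4})$.
\end{theorem}

It follows that the probe outputs such an estimate with probability
$g(\theta)+o(1)=\theta+o(1)$, and otherwise abstains. The next two sections
prove the theorem. We assume its hypotheses throughout, with $C_0$ large
enough in terms of $\lambda$.

\section{The Spreading Model}
\label{sec:spread}

Call a set of nodes \emph{spreading} during a time interval if a joining node
enters it exactly when it has a neighbour in it, and members leave only by
failing. The size $h$ of a spreading set is a Markov chain with gain and loss
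terms
\[
h\to\begin{cases}
h+1&\text{at rate }\beta(h)=N\bigl(1-(1-p)^h\bigr),\\
h-1&\text{at rate }h.
\end{cases}
\]
We will use the elementary bounds
\begin{equation}
\label{eq:beta}
Ng(h/N)\le\beta(h)\le\lambda h,\qquad
\beta(h+1)-\beta(h)\le g'(h/N).
\end{equation}
Since $g$ is strictly concave, $g'(\theta)<1$. Fix $0<x_0<x_1<\theta$ with
$g'(x_0)<1$, and put
\[
\kappa=1-g'(x_0)>0,\qquad \rho=g(x_1)/x_1>1.
\]
The following estimates are proved in the appendix.

\begin{proposition}
\label{prop:chain}
Let $h(0)=a$. Uniformly in $1\le a\le3N$:
\begin{enumerate}
\item The probability that $h$ falls below $\frac12\min(a,x_0N)$ during
$[0,L]$ is at most $\rho^{-a/2}+o(1)$.
\item For each fixed $\delta>0$, w.h.p.\ either $h(L/2)=0$, or else
$h\ge x_0N$ throughout $[L/2,L]$ and $|h(L)/N-\theta|\le\delta$.
\item $\displaystyle\E\int_0^L\frac{\one[h(t)>0]}{h(t)}\,dt
\le C\Bigl(\frac1a+\frac LN\Bigr)$.
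\end{enumerate}
\end{proposition}

Both the copying of tokens and the averaging of values preserve means in
expectation. The next proposition bounds the noise they add.

\begin{proposition}
\label{prop:mean}
Let each member $v$ of a spreading set carry a fixed vector $z_v$ of norm at
most $1$. Let $\bar z$ be the mean of these vectors and
$\sigma^2=h^{-1}\sum_v\|z_v-\bar z\|^2$. Suppose that, given the past, the
vector $z$ of a new member satisfies $\E z=\bar z$ and
$\E\|z-\bar z\|^2=w$. As long as $h\ge2$:
\begin{enumerate}
\item $\bar z$ is a martingale, and its predictable quadratic variation grows
at rate at most $(\lambda w+4\sigma^2)/h$.
\item The drift of $\sigma^2$ is at most $\frac{\beta(h)}{h+1}(w-\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A gain changes $\bar z$ by $(z-\bar z)/(h+1)$. The loss of $v$ changes it by
$(\bar z-z_v)/(h-1)$, and $v$ is a uniform member. Both changes have mean
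zero. The quadratic variation grows at rate
$\beta(h)w/(h+1)^2+h\sigma^2/(h-1)^2$, which gives the first claim.

After a gain the new variance is
$\frac h{h+1}\sigma^2+\frac h{(h+1)^2}\|z-\bar z\|^2$, so the expected change
is at most $(w-\sigma^2)/(h+1)$. After the loss of $v$ the new variance is at
most $\frac1{h-1}\sum_{u\ne v}\|z_u-\bar z\|^2$, whose mean over $v$ is
$\sigma^2$.
\end{proof}

We can now deal with the first phase.

\begin{proposition}
\label{prop:guess}
At time $t_1$, w.h.p.\ at least $x_0N$ nodes hold a guess and all of them
hold the same guess $i$. Moreover $i-\log_2N=O_P(1)$.
\end{proposition}

\begin{proof}
The nodes with a guess of at least $j$ form a spreading set. Let $h_j$ be its
size, so that $h_j(0)$ is Poisson with mean $N2^{-j}$. Fix an integer $K$ and
put $j_\pm=\lfloor\log_2N\rfloor\pm K$. Then
$\Pr(h_{j_+}(0)>0)\le2^{1-K}$. By Proposition~\ref{prop:chain}(1),
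\[
\Pr(h_{j_-}(L)=0)\le\E\rho^{-h_{j_-}(0)/2}+o(1)\le\exp(-c2^K)+o(1).
\]
Outside these two events, the largest guess present at time $L$ lies in
$[j_-,j_+]$.

Fix $j$ in this range and let $\Delta=h_0-h_j$. This quantity decreases at
rate $\Delta$ and increases at rate $\beta(h_0)-\beta(h_j)$. By
\eqref{eq:beta}, the latter rate is at most $(1-\kappa)\Delta$ while
$h_j\ge x_0N$. Since $\E\Delta(L/2)\le N$,
\[
\Pr\bigl(h_j\ge x_0N\text{ on }[L/2,L],\ \Delta(L)>0\bigr)
\le Ne^{-\kappa L/2}=o(1).
\]
By Proposition~\ref{prop:chain}(2), w.h.p.\ each of the $2K+1$ values of $j$
therefore satisfies either $h_j(L)=0$ or $h_j(L)=h_0(L)\ge x_0N$. Apply this
to the largest guess present, and let $K\to\infty$.
\end{proof}

\section{Aggregation}
\label{sec:aggr}

Fix an integer $d$, and consider the run in which every guess is overwritten
at time $t_1$ by $i=\lfloor\log_2N\rfloor+d$. By
Proposition~\ref{prop:guess}, outside an event of arbitrarily small
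probability the true run coincides with one of finitely many such runs. It
suffices to prove Theorem~\ref{thm:upper} for each of them. Implicit constants
may now depend on $d$, but $c$ and $C$ do not.

The numbers $M$ and $q$ are now deterministic. With $m=qN$ we have
\begin{equation}
\label{eq:sizes}
m=\Theta(M),\qquad M\to\infty,\qquad M^2=O(N),\qquad
M^{-1/2}=O(2^{-\ell/2}+N^{-1/4}).
\end{equation}
The number of nodes alive at some point of a given unit interval is Poisson
with mean $2N$. So w.h.p.\ the network has at most $3N$ nodes throughout
$[0,T]$.

\paragraph{The Sources.}
A \emph{source} is a node that creates a token in phase 2 or 3 and is alive
at $t_3$. Its \emph{target} is the node whose tag it took. Its \emph{pool} is
the set of nodes that were eligible as targets when it joined: the marked
nodes then present for type $A$, and the old marked nodes then present for
type $B$.

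\begin{proposition}
\label{prop:sources}
W.h.p.\ each type has between $cm$ and $Cm$ sources, and every pool has at
least $cm$ nodes. The pools of type $A$ have size $m+O_P(\sqrt m)$, uniformly
over the sources.
\end{proposition}

\begin{proof}
Let $m(t)$ be the number of marked nodes. Up to time $t_2$ it increases at
rate $m$, decreases at rate $m(t)$, and is Poisson with mean $m$. Thus
$e^{t-t_1}(m(t)-m)$ is a martingale on $[t_1,t_2]$ with second moment at most
$e^2m$. Doob's inequality gives the last claim. The number of old marked nodes
alive at $t_3$ is Poisson with mean $e^{-2}m$. So w.h.p.\ the eligible set has
size between $cm$ and $2m$ at all times in both phases.

By Proposition~\ref{prop:guess} and $m=o(N)$, w.h.p.\ at least $cN$ unmarked
nodes with a guess survive until $t_3$. Also, w.h.p.\ between $cN$ and $CN$
unmarked nodes join in each of the two phases and survive until $t_3$.
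Condition on the join and failure times, the marks, and the set of nodes with
a guess. Links to marked and to unmarked nodes are independent. Each of these
joining nodes therefore creates a token independently, with probability
between $cm/N$ and $Cm/N$. Chebyshev's inequality completes the proof.
\end{proof}

\paragraph{The Weights.}
Every token descends from one source. For $t\in[t_4,t_5]$ and a source $j$ of
type $A$, let $\alpha_j(t)$ be the fraction of the type $A$ tokens present at
time $t$ that descend from $j$. Define $\alpha'_k(t)$ in the same way for
sources $k$ of type $B$.

\begin{proposition}
\label{prop:weights}
W.h.p.\ there are at least $cN$ tokens of each type throughout $[t_4,t_5]$,
and
\[
\sup_{t\in[t_4,t_5]}\bigl(\|\alpha(t)\|^2+\|\alpha'(t)\|^2\bigr)=O_P(1/M).
\]
\end{proposition}

\begin{proof}
Condition on a history up to $t_3$ in which each type has between $cm$ and
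$Cm$ sources, and let $a$ be their total number. The token holders form a
spreading set during phase 4. By Proposition~\ref{prop:chain}, w.h.p.\ it
never has fewer than two members and ends with at least $x_0N$.

Let $z_v$ be the coordinate vector of the source of $v$'s token. A new member
copies a uniform member, so Proposition~\ref{prop:mean} applies with
$w=\sigma^2\le1$. Stop $\bar z$ if $h$ reaches $1$. Then
Proposition~\ref{prop:chain}(3) gives
\[
\E\|\bar z(t_4)-\bar z(t_3)\|^2\le C(1/a+L/N)=O(1/M).
\]
As $\|\bar z(t_3)\|^2=1/a$, we obtain $\|\bar z(t_4)\|^2=O_P(1/M)$.

The same bound holds when $z_v$ is the indicator of type $A$. So the fraction
of each type changes by $o_P(1)$, and w.h.p.\ each type has at least $cN$
holders at $t_4$. No tokens are copied afterwards, and each holder survives
until $t_5$ independently with probability $e^{-1}$. This proves the first
claim. It also shows that w.h.p.\ $\alpha_j(t)\le C\bar z_j(t_4)$ and
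$\alpha'_k(t)\le C\bar z_k(t_4)$ for all $j$, $k$ and $t$, which proves the
second.
\end{proof}

\paragraph{The Comparisons.}
The weights are far from uniform, since many sources leave no descendants.
This does no harm, because the weights are independent of the targets. Put
\[
y_*=\frac1M+\Bigl(1-\frac1M\Bigr)\frac1m.
\]

\begin{proposition}
\label{prop:compare}
At time $t_5$, w.h.p.\ at least $cN$ nodes hold a value. The mean of these
values is $y_0=y_*+O_P(M^{-3/2})$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the $\sigma$-field generated by
\begin{itemize}
\item the join and failure times of all nodes that arrive before $t_4$,
\item the marks, the set of nodes with a guess, and the set of nodes that
create tokens, and
\item the record of who copies from whom in phase 4.
\end{itemize}
The pools and weights are $\mathcal G$-measurable. The rule for creating a
token is symmetric in the nodes of the pool, and phase 4 ignores the contents
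of tokens. Hence, given $\mathcal G$, the targets $v_j$ are independent and
uniform on their pools $P_j$. The tags of the marked nodes are independent
and uniform on $M$ values, and they are independent of the targets.

Fix $K$, and condition on $\mathcal G$ within the following event. Throughout
$[t_4,t_5]$ there are at least $cN$ tokens of each type and
$\|\alpha(t)\|^2,\|\alpha'(t)\|^2\le K/M$. All pools have at least $M/K$
nodes. All pools of type $A$ satisfy $\bigl|1/|P_j|-1/m\bigr|\le KM^{-3/2}$.
By Propositions~\ref{prop:sources} and~\ref{prop:weights}, the probability of
this event is as close to $1$ as we wish when $K$ and $N$ are large.

Fix $t\in[t_4,t_5]$ and define two probability vectors on the marked nodes,
\[
F(v)=\sum_j\alpha_j(t)\one[v_j=v],\qquad
F'(v)=\sum_k\alpha'_k(t)\one[v_k=v].
\]
They are independent. Two distinct sources share a target with probability at
most $K/M$, so $\E\|F\|^2$ and $\E\|F'\|^2$ are at most $2K/M$. Let
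\[
U=\langle F,F'\rangle=\sum_j\alpha_j(t)F'(v_j).
\]
A target of type $B$ arrived before $t_1$ and was alive after $t_2$. It
therefore belongs to \emph{every} pool of type $A$. Given $F'$, the variables
$F'(v_j)$ are thus independent, with mean exactly $1/|P_j|$ and second moment
$\|F'\|^2/|P_j|$. It follows that
\begin{equation}
\label{eq:U}
\E(U-1/m)^2\le K^2M^{-3}+\|\alpha(t)\|^2\,\frac KM\,\E\|F'\|^2=O(M^{-3}).
\end{equation}

A comparison made at time $t$ uses two independent uniform tokens, one of each
type. Given the targets and tags, it finds a match with probability
\[
Z(t)=U+\sum_{v\ne v'}F(v)F'(v')\,\one[v\text{ and }v'\text{ have equal tags}].
\]
The indicators have mean $1/M$ and are pairwise independent for distinct
unordered pairs $\{v,v'\}$. Given the targets, $Z(t)$ therefore has mean
$U+(1-U)/M$ and variance at most $2\|F\|^2\|F'\|^2/M$. Together with
\eqref{eq:U}, this gives
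\begin{equation}
\label{eq:Z}
\E(Z(t)-y_*)^2=O(M^{-3}),\qquad\text{uniformly in }t.
\end{equation}

Let $n_A(t)$ and $n_B(t)$ be the numbers of tokens of the two types. Given
$\mathcal G$, the targets and the tags, the nodes that make a comparison and
survive until $t_5$ arrive as a Poisson process of intensity
\[
\omega(t)=Ne^{-(t_5-t)}\bigl(1-(1-p)^{n_A(t)}\bigr)\bigl(1-(1-p)^{n_B(t)}\bigr)
\ge cN.
\]
This proves the first claim. Given also the number of these nodes, the number
with value $1$ is binomial with success probability
$\bar Z=\int\omega Z\big/\int\omega$. Since $\omega$ is
$\mathcal G$-measurable, \eqref{eq:Z} and Jensen's inequality give
$\bar Z=y_*+O_P(M^{-3/2})$. In particular $\bar Z=O_P(1/M)$, so
$y_0=\bar Z+O_P((MN)^{-1/2})$. Finally, $(MN)^{-1/2}=O(M^{-3/2})$ by
\eqref{eq:sizes}.
\end{proof}

\paragraph{The Average.}
It remains to show that the last phase delivers $y_0$ to individual nodes.

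\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on a history up to $t_5$ in which between $cN$ and $3N$ nodes hold a
value. These nodes form a spreading set during phase 6. By
Proposition~\ref{prop:chain}, its final size is $(\theta+o_P(1))N$. After
decreasing $c$, the first time $\zeta$ at which its size leaves $[cN,3N]$
exceeds $T$ w.h.p.

Rounding a number $x$ adds variance at most $3x/M^2$. Indeed, if $x\le M^{-2}$
the variance is at most $x/M^2$. If $(j/M)^2\le x\le((j+1)/M)^2$ with
$j\ge1$, it is at most $(2j+1)^2/(4M^4)\le9x/(4M^2)$.

Let $\bar y$ and $\sigma^2$ be the mean and variance of the values. A new
member with $k$ neighbours in the set averages a uniform $k$-subset. This
average has mean $\bar y$ and variance at most $\sigma^2/k$. Before $\zeta$, a
new member has $k\ge2$ with probability at least $c$. So
Proposition~\ref{prop:mean} applies with
\[
w\le(1-c)\sigma^2+3\bar y/M^2.
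\]
Before $\zeta$ we also have $c\le\beta(h)/(h+1)\le\lambda$, so the drift of
$\sigma^2$ is at most $-c\sigma^2+C\bar y/M^2$. The stopped mean is a
nonnegative martingale started at $y_0$, and $\sigma^2(t_5)\le y_0$. Hence
\[
\E\bigl[\sigma^2(t);\,t<\zeta\bigr]\le y_0\bigl(e^{-c(t-t_5)}+C/M^2\bigr).
\]
Integrating the quadratic variation now gives
\[
\E\bigl(\bar y(T\wedge\zeta)-y_0\bigr)^2\le\frac{Cy_0}N\Bigl(1+\frac L{M^2}\Bigr).
\]
Take $C_0$ large enough that $e^{-cL}\le1/N$. By \eqref{eq:sizes}, both bounds
are then $O(y_0/M^2)$ at time $T$. Since $y_0=O_P(1/M)$, the value $y$ of a
uniform member satisfies
\[
y=y_0+O_P(M^{-3/2})=y_*+O_P(M^{-3/2}).
\]
Thus $My-1=(M-1)/m+O_P(M^{-1/2})$, where $(M-1)/m=\Theta(1)$. Substituting in
\eqref{eq:decode} gives $\widehat N=(m/q)(1+O_P(M^{-1/2}))$. As $m/q=N$, the
theorem follows from \eqref{eq:sizes}.
\end{proof}

\section{Optimality}
\label{sec:lower}

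We now consider an arbitrary join-only protocol, and show that the law of its
output can change only slowly with $N$.

\begin{theorem}
\label{thm:lower}
Fix a join-only protocol with $Q$ states and running time $T$. Let $f$ be a
function from multisets of registers to $[0,1]$, and let $P(N)$ be the
expectation of $f$ on the neighbours of the probe. For all $N\ge2\lambda$,
\[
\Bigl|N\frac{dP}{dN}\Bigr|\le3\lambda\sqrt{T\min(Q,N)}.
\]
\end{theorem}

Increasing $N$ adds nodes but makes each link less likely. The first-order
effects of these two changes cancel exactly. What remains is a matrix of rank
at most $Q$ paired with a matrix of second differences, and we bound the two
separately.

\begin{proof}
Let $\xi$ be a configuration, that is, a finite set of nodes with their
registers. Write $\xi+y$ for the addition of a node in state $y$, and $\xi-v$
for the removal of $v$. Put
\[
D_y\varphi(\xi)=\varphi(\xi+y)-\varphi(\xi),\qquad
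I_v\varphi(\xi)=\varphi(\xi)-\varphi(\xi-v).
\]
Let $\eta\subseteq\xi$ contain each node independently with probability
$p\le1/2$, and let $\E_\xi$ denote expectation over $\eta$. Nodes in state $y$
arrive at rate $b_y(\xi)=N\E_\xi\Pi_t(y\mid\eta)$. The configuration $\xi_t$
is a Markov chain with generator
\[
\mathcal L_t=\sum_yb_yD_y-\sum_{v\in\xi}I_v.
\]
Let $u_T(\xi)=\E_\xi f(\eta)$ and $u_t(\xi)=\E[u_T(\xi_T)\mid\xi_t=\xi]$. Then
$P(N)=\E u_0(\xi_0)$, and $(\partial_t+\mathcal L_t)u_t=0$ for almost every
$t$. All quantities below are bounded by polynomials in $|\xi_t|$, which is
Poisson. This justifies the differentiations and the uses of Dynkin's
formula. We often omit the arguments $t$ and $\xi_t$.

\medskip\noindent\emph{Step 1: sampling.}
For any function $\Phi$ of $\eta$,
\[
I_v\E_\xi\Phi=p\,\E_\xi\bigl[\Phi(\eta\cup\{v\})-\Phi(\eta\setminus\{v\})\bigr]
=\sqrt{\tfrac p{1-p}}\;\E_\xi[\Phi\chi_v],
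\qquad \chi_v=\frac{\one[v\in\eta]-p}{\sqrt{p(1-p)}}.
\]
The $\chi_v$ are orthonormal and have mean zero. Summing the first expression
gives Russo's formula, and Bessel's inequality applies to the second:
\begin{equation}
\label{eq:russo}
\sum_vI_v\E_\xi\Phi=p\frac{d}{dp}\E_\xi\Phi,\qquad
\sum_v(I_v\E_\xi\Phi)^2\le2p\Var_\xi\Phi.
\end{equation}
Take $\Phi(\eta)=\sum_y\Pi_t(y\mid\eta)a_y$ for real numbers $a_y$. Jensen's
inequality gives
\[
\sum_v\Bigl(\sum_y(I_vb_y)a_y\Bigr)^2\le2pN^2\,\E_\xi\Phi^2
\le2\lambda\sum_yb_ya_y^2.
\]
If $b_y=0$ then $I_vb_y=0$, because $b_y(\xi)\ge(1-p)b_y(\xi-v)$. We omit such
$y$ and define the matrix $J_{vy}=I_vb_y/\sqrt{b_y}$. It has $|\xi|$ rows and
at most $Q$ columns, so
\begin{equation}
\label{eq:J}
\|J\|_{\mathrm{op}}^2\le2\lambda,\qquad
\sum_{v,y}J_{vy}^2\le2\lambda\min(Q,|\xi|).
\end{equation}

\medskip\noindent\emph{Step 2: the influence of a node.}
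For a living node $v$ put $X_v=I_vu_t(\xi_t)$. When another node arrives in
state $y$, $X_v$ jumps by
\[
H_{vy}=D_yu_t(\xi)-D_yu_t(\xi-v).
\]
Subtract the backward equation at $\xi-v$ from the one at $\xi$. The result is
\[
\partial_tI_vu_t+\sum_yb_yH_{vy}-\sum_{v'\ne v}I_{v'}I_vu_t=X_v-R_v,
\qquad R_v=\sum_y(I_vb_y)(D_yu_t-H_{vy}).
\]
So $X_v$ has drift $X_v-R_v$ while $v$ lives. Each node fails at rate $1$, and
a node arriving in state $y$ starts with influence $D_yu_t$. Therefore
\begin{equation}
\label{eq:first}
\frac d{dt}\E\sum_vX_v=\E\Bigl[\sum_yb_yD_yu_t-\sum_vR_v\Bigr].
\end{equation}

\medskip\noindent\emph{Step 3: the cancellation.}
The parameter $N$ enters through the initial law, the arrival rates and $u_T$.
Since $N\,dp/dN=-p$, \eqref{eq:russo} gives
\[
N\partial_Nb_y=b_y-\sum_vI_vb_y,\qquad N\partial_Nu_T=-\sum_vI_vu_T.
\]
The initial configuration consists of a Poisson number of independent
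registers. Hence $N\partial_N\E\varphi(\xi_0)=\E\sum_vI_v\varphi(\xi_0)$ for
every fixed bounded $\varphi$. Duhamel's formula now yields
\[
N\frac{dP}{dN}=\E\sum_vX_v(0)
+\int_0^T\E\sum_y\Bigl(b_y-\sum_vI_vb_y\Bigr)D_yu_t\,dt-\E\sum_vX_v(T).
\]
Eliminating the boundary terms with \eqref{eq:first} leaves
\begin{equation}
\label{eq:identity}
N\frac{dP}{dN}=-\int_0^T\E\sum_{v,y}(I_vb_y)H_{vy}\,dt.
\end{equation}

\medskip\noindent\emph{Step 4: the energy of the second differences.}
Put
\[
\Gamma_+=\sum_yb_y(D_yu_t)^2,\qquad \Gamma_-=\sum_vX_v^2,\qquad
\mathcal H=\sum_{v,y}b_yH_{vy}^2.
\]
The martingale $u_t(\xi_t)$ takes values in $[0,1]$, and its predictable
quadratic variation grows at rate $\Gamma_++\Gamma_-$. Thus
\begin{equation}
\label{eq:energy}
\int_0^T\E(\Gamma_++\Gamma_-)\,dt\le\tfrac14.
\end{equation}
Now compute the drift of $\Gamma_-$ as in Step 2. Surviving nodes contribute
$\sum_v2X_v(X_v-R_v)$ through their drifts, and at least $\mathcal H$ through
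their squared jumps. Failing nodes contribute $-\Gamma_-$, and arriving nodes
contribute $\Gamma_+$. Dropping nonnegative terms, we get
\begin{equation}
\label{eq:second}
\frac d{dt}\E\Gamma_-\ge\E\Bigl[\mathcal H-2\sum_vX_vR_v\Bigr].
\end{equation}
By \eqref{eq:J}, the vector with entries $\sum_y(I_vb_y)D_yu_t$ has norm at
most $\sqrt{2\lambda\Gamma_+}$. Each row of $J$ has norm at most
$\sqrt{2\lambda}$, so the vector with entries $\sum_y(I_vb_y)H_{vy}$ has norm
at most $\sqrt{2\lambda\mathcal H}$. Hence
\[
2\sum_vX_vR_v\le2\sqrt{2\lambda\Gamma_-}\bigl(\sqrt{\Gamma_+}+\sqrt{\mathcal H}\bigr)
\le6\lambda\Gamma_-+\Gamma_++\tfrac12\mathcal H.
\]
By \eqref{eq:russo} with $\Phi=f$, we have $\Gamma_-\le1/4$ at time $T$.
Integrating \eqref{eq:second} and using \eqref{eq:energy} gives
\[
\int_0^T\E\mathcal H\,dt\le\tfrac12+3\lambda\le4\lambda.
\]
Finally, apply the Cauchy--Schwarz inequality to \eqref{eq:identity} and use
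\eqref{eq:J}:
\[
\Bigl|N\frac{dP}{dN}\Bigr|^2\le2\lambda T\min(Q,N)\cdot4\lambda.\qedhere
\]
\end{proof}

Call a protocol \emph{$\eps$-accurate at $N$} if the probe outputs a number in
$[(1-\eps)N,(1+\eps)N]$ with probability at least $3\theta/4$, and a number
outside this interval with probability at most $\theta/4$.

\begin{corollary}
\label{cor:space}
Fix $\lambda>1$ and a sufficiently large constant $C_1$. Let $N_0\to\infty$,
and let $\eps\le1/2$ satisfy $\eps N_0^{1/4}\to\infty$. Among join-only
protocols with $T\le C_1\log N_0$ that are $\eps$-accurate at every
$N\in[N_0,N_0^2]$, the smallest register size is
\[
\log_2Q=2\log_2(1/\eps)\pm O(\log\log N_0).
\]
\end{corollary}

\begin{proof}
For the upper bound take $L=\lceil2C_0\log N_0\rceil$ and
$\ell=\lceil\log_2(\eps^{-2}\log N_0)\rceil$. Along every sequence of
$N\in[N_0,N_0^2]$, Theorem~\ref{thm:upper} gives relative error $o_P(\eps)$,
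and the probe answers with probability $\theta+o(1)$.

For the lower bound compare $N_0$ with $N_1=e^{3\eps}N_0$. Their intervals of
acceptable outputs are disjoint. Let $f$ be the conditional probability that
the output lies in the interval of $N_0$, given the neighbours of the probe.
Then $P(N_0)\ge3\theta/4$ and $P(N_1)\le\theta/4$. Integrating
Theorem~\ref{thm:lower} over $\log N$ gives
$\theta/2\le9\lambda\eps\sqrt{QT}$, that is,
\[
QT\ge\Bigl(\frac{\theta}{18\lambda}\Bigr)^2\eps^{-2}.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:disc}

The large errors observed in \cite{source} at small $r$ are not forced by the
network. Given a clock and a rough bound on its size, the same network can
count itself to polynomial precision with no update cycles at all. Nor is the
$\eps^{-2}$ cost of sketches forced. For join-only protocols in the range of
Corollary~\ref{cor:space}, $\eps^{-2}$ is the number of register values
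needed, up to logarithmic factors, and the number of bits is its logarithm.

The results are asymptotic, and we have not optimized the constants. The
upper bound is proved for stationary churn and uniformly random links. The
lower bound does not cover protocols with update cycles or a distinguished
root. For those, a register must still have $\log_2(1/\eps)-O(1)$ bits merely
to hold the answer, so the leading term of our register size is within a
factor two of the best possible.

The main open question concerns larger registers. For any number of states,
Theorem~\ref{thm:lower} excludes relative error $o((N\log N)^{-1/2})$ for
join-only protocols with logarithmic running time. Our protocol stops at
$N^{-1/4}$, because marking more than $\sqrt N$ nodes makes matches too rare.
We conjecture that the exponent $1/4$ is optimal for all join-only protocols
with polylogarithmic time and register size. Theorem~\ref{thm:lower} proves
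this for registers of at most $(\frac12+o(1))\log_2N$ bits.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:chain}}

Let $\mathcal A$ be the generator of $h$, and put $k=\lfloor x_1N\rfloor$. By
\eqref{eq:beta} and the concavity of $g$, we have $\beta(h)\ge\rho h$ for
$h\le k$.

\paragraph{Downward excursions.}
For $1\le h\le k$,
\[
\mathcal A\rho^{-h}=\rho^{-h}(\rho-1)\bigl(h-\beta(h)/\rho\bigr)\le0.
\]
So from any state at most $k$, the chain descends by $j$ before reaching $k+1$
with probability at most $\rho^{-j}$. The expected number of jumps from $k+1$
to $k$ during $[0,L]$ is at most $(k+1)L$. Hence
\begin{equation}
\label{eq:stay}
\Pr\bigl(\text{during }[0,L],\ h\text{ exceeds }k
\text{ and later falls below }x_0N\bigr)
\le(k+1)L\,\rho^{-(k-x_0N)}=o(1).
\end{equation}
The probability of falling below $a/2$ before exceeding $k$ is at most
$\rho^{-a/2}$. This proves part 1.

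\paragraph{Growth.}
Choose $s\ge1$ with $1+2/s\le(1+\rho)/2$, and let $\psi(h)=1/(h+s)$. For
$h\ge1$,
\[
\mathcal A\psi=\psi(h)\Bigl(\frac h{h+s-1}-\frac{\beta(h)}{h+s+1}\Bigr).
\]
For $1\le h\le k$ this is at most $-\gamma\psi$, where
$\gamma=(\rho-1)/(2(s+2))$. For $h>k$ it is at most $\psi\le1/k$. Thus
$\mathcal A\psi\le-\gamma\psi+C/N$ for all $h\ge1$. Dynkin's formula, applied
up to time $L$ or extinction, gives
\[
\gamma\,\E\int_0^L\psi(h(t))\,\one[h(t)>0]\,dt\le\psi(a)+CL/N.
\]
Since $1/h\le(1+s)\psi(h)$, this proves part 3.

The same drift bound shows that $e^{\gamma t}\psi(h(t))$ is a supermartingale
until $h$ leaves $\{1,\dots,k\}$. The chain therefore remains in this set
throughout $[0,L/2]$ with probability at most $(k+s)e^{-\gamma L/2}$, which is
$o(1)$ for $C_0>2/\gamma$. By \eqref{eq:stay}, w.h.p.\ either $h(L/2)=0$ or
$h\ge x_0N$ throughout $[L/2,L]$.

\paragraph{The limiting density.}
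Put $x=h/N$ and $W=(x-\theta)^2$. Uniformly in $h$,
\[
0\le\beta(h)/N-g(x)=e^{-ph}-(1-p)^h\le\tfrac12hp^2e^{-p(h-1)}\le C/N.
\]
For $x\ge x_0$ we have $(x-\theta)(g(x)-x)\le-\kappa W$, since
$g'\le1-\kappa$ on $[x_0,\infty)$. In this range, therefore,
\[
\mathcal AW=2(x-\theta)\Bigl(\frac{\beta(h)}N-x\Bigr)+\frac{\beta(h)+h}{N^2}
\le-\kappa W+\frac CN.
\]
Given the history up to time $L/2$, it follows that
\[
\E\bigl[W(L);\ h\ge x_0N\text{ on }[L/2,L]\bigr]\le e^{-\kappa L/2}W(L/2)+C/N.
\]
Since $\beta\le N$ and $a\le3N$, we have $\E h(t)\le3N$ at all times, and so
$W(L/2)=O_P(1)$. The right-hand side is thus $o_P(1)$, which completes the
proof of part 2. \qed

\end{document}
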